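# How Many Bits Does It Take to Break InstaHide?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlini et al. attack InstaHide using either many encodings of each image or knowledge of the "public" images that are mixed in. We ask whether an attack can do without both, and show that the answer depends on the number $b$ of bits to which encodings are rounded. Suppose that $k$ images with $d$ pixels and a fixed number $q$ of pixel levels are mixed with uniformly random weights, and that the mixing images are fresh and secret.

For uniformly random images with $Ck^2\le d\le\mathrm{poly}(k)$, there is a sharp threshold at $b=k\log_2q\pm O(\log k)$. Below it, every attack needs $\Omega(k^2)$ epochs to gain a constant advantage on a pixel. Above it, a single encoding determines all $k$ images exactly, up to the sign mask.

For polynomial-time attacks the threshold is $b=k^{2\pm o(1)}$, assuming that random subset sum with subquadratic bit length is hard. Above this second threshold, one epoch yields the exact pixel magnitudes of all but two private images on average. That attack needs only a general-position condition on the images. The results are asymptotic in $k$ and do not give a new attack at 32-bit precision.

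## 1 Introduction

Instance encoding aims to protect training data by transforming it before an ordinary learner sees it. InstaHide [2] blends two private images with $k-2$ further images, using random weights, and then flips the sign of each pixel at random.

Carlini et al. [1] proved general barriers for instance encoding and broke InstaHide in practice. Their main attack recovers approximate images from fifty epochs of encodings. They regard exact recovery by this route as impossible, because the equations are under-determined. Their second attack needs just one encoding, but it must know the pool of mixing images. They conclude that any remaining security has to rest in part on keeping that pool secret.

We determine what this secrecy buys. Pixels take finitely many values, so counting equations does not settle the matter: one sufficiently precise number can determine many pixels. The relevant parameter is numerical precision, which appears in [1] only as a weakness of one implementation.

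### 1.1 The Secret-Mixing Problem

**Adversary capabilities.** The adversary sees $N$ epochs of encodings, with every pixel rounded to $b$ bits after the binary point. Each encoding uses fresh mixing images that the adversary never sees, and the encoder's randomness is perfect. Our attacks do not use the labels or the weights. Our barriers hold even if both are revealed.

**Adversary objective.** Negating one pixel position in all images leaves the distribution of the encodings unchanged. Our attacks therefore aim to recover images exactly up to signs. Our barriers rule out a much weaker goal, namely detecting a change to a pixel.

**Main question.**

> *At what precision can InstaHide be inverted from one epoch without the mixing images, and how many epochs are needed below that precision?*

### 1.2 Results

Throughout, the weights are uniform on the simplex, as in the description of InstaHide in [1]. The number $q$ of pixel levels is a fixed power of two, at least $4$, and logarithms are to base two.

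#### 1.2.1 Impossibility Results

**Theorem 1 (Informally stated: limits of attacks).** *Let the mixing images be uniformly random and the private images arbitrary. If $b\le k\log q-7\log k$, every adversary detects a change to $w$ private pixels with advantage $O(\sqrt{wN}/k)$. For polynomial-size adversaries and releases, the bound extends to $b\le k^{2-\varepsilon}$, up to a negligible term, if random subset sum with $k-2$ summands of $b+k$ bits is one-way.*

#### 1.2.2 Attack Results

**Theorem 2 (Informally stated: exact recovery).**

1. *Let $b\ge Ck^2\log k$, with polynomially many images in general position. With high probability, a polynomial-time attack recovers from one epoch the exact pixel magnitudes of all private images, apart from a set of expected size two. If $d\ge Ck^2$, two random low-order bits per pixel put arbitrary images in general position with high probability.*
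2. *Let $b\ge k\log q+C\log(kd)$ and $d\ge Ck^2$. With high probability, an exponential-time attack recovers $k$ uniformly random images, up to their order and the mask, from a single encoding.*

For uniformly random images, with $d\ge Ck^2$ and all sizes polynomial in $k$, reconstruction thus has three regimes.

| Precision | Unbounded adversary | Efficient adversary |
|---|---|---|
| $b\le k\log q-7\log k$ | needs $\Omega(k^2)$ epochs | needs $\Omega(k^2)$ epochs |
| $k\log q+O(\log k)\le b\le k^{2-\varepsilon}$ | one encoding suffices | needs $\Omega(k^2)$ epochs, if subset sum is hard |
| $b\ge Ck^2\log k$ | one encoding suffices | one epoch suffices |

### 1.3 Related Work

Luo et al. [3] extend the empirical attack of [1] to data augmentation. Provable attacks have treated pixels as real numbers. Chen et al. [4] and Huang et al. [5] assume Gaussian images and a known public pool. The latter recover $n$ images from $O(n\log n)$ encodings in time exponential in $n$. Chen, Song, Tao and Zhang [6] approximate heavy pixels in polynomial time, given a similarity oracle. These works use fixed mixing coefficients, so their model differs from ours. The reconstruction lower bounds of [7, 8] concern encoders with smooth noise, and do not address when a sum of discrete images behaves like such noise.

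Inverting one encoding is a real-valued relative of the *hidden subset sum* problem of Nguyen and Stern [9]. Coron and Gini [10, 11] solve random instances of that problem in polynomial time when the modulus has roughly quadratic bit length. Li et al. [12] apply it to gradient inversion.

The first step of our efficient attack adapts the lattice method of [9, 13]. Related uses of coordinatewise products appear in [10, 14]. Our addition is to intersect the product spaces of two encodings, which removes the masks and handles non-random images. The bound in Theorem 2(2) is linear in $k$ with the optimal constant, and has a different, combinatorial proof. We know of no earlier uniqueness result at this threshold when the weights are hidden.

Our computational barrier adapts the reduction of Impagliazzo and Naor [15]. Mironov [16] showed that low-order floating-point bits can defeat the Laplace mechanism.

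## 2 InstaHide at Finite Precision: Definitions

### 2.1 Formal Definitions

**Notation.** Pixel values lie in $A=\{0,\dots,q-1\}-\frac{q-1}{2}$, and an image is a vector in $A^d$. We write $\circ$ for the coordinatewise product and $\mathrm{abs}$ for the coordinatewise absolute value. The map $\mathrm{rd}$ rounds to the nearest multiple of $\Delta=2^{-b}$. Constants, including $C$ and those in $O(\cdot)$, depend only on $q$. We assume $k\ge3$ and put $\ell=k-2$.

We generate the weights as $\lambda=(g_1,\dots,g_k)/T$, where the $g_i$ are independent standard exponentials and $T=\sum_ig_i$. Then $\lambda$ is uniform on the simplex and independent of $T$.

**Definition 1 (Encoding and release).** The encoding of private images $x_1,x_2$ with mixing images $x_3,\dots,x_k$ is
$$\tilde x=\mathrm{rd}\Big(\sigma\circ\sum_{i=1}^k\lambda_ix_i\Big),$$
where $\sigma$ is uniform in $\{\pm1\}^d$. Its label is $\lambda_1y_1+\lambda_2y_2$, where $y_1,y_2$ are the private labels.

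An *epoch* on $n$ private images draws uniform permutations $\pi_1,\pi_2$ and encodes the pairs $(\pi_1(i),\pi_2(i))$ for $i\in[n]$. A *release* consists of $N$ epochs, so it has $m=Nn$ encodings. Each encoding has its own weights, mask and mixing images.

**Definition 2 (Image distributions).** Images are *uniform* if they are independent and uniform on $A^d$. They are *noisy* if each has the form $\bar x+\zeta+2\zeta'$. Here the base image $\bar x$ is arbitrary, with its two low-order bits cleared, and $\zeta,\zeta'\in\{0,1\}^d$ are fresh uniform vectors. Bases may be random and correlated, but are independent of the noise and of the encoder's randomness.

In particular, uniform images are noisy.

### 2.2 Threat Model

**Definition 3 ($w$-pixel distinguishing).** The adversary chooses two private datasets that have the same labels and differ in $w$ pixel values in total. It receives a release of one of them, together with all the permutations and weights. Its *advantage* is the absolute difference between its acceptance probabilities in the two cases.

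Taking $w\le d$ covers the dataset distinguishing game of [1]. Taking $w=1$ controls reconstruction. Indeed, suppose that a private pixel is uniform and independent of the other pixels and the labels. Replacing it by a fixed value makes the release independent of it. So if the advantage for $w=1$ is at most $\epsilon$, its magnitude can be guessed with probability at most $2/q+\epsilon$, where $2/q$ is the trivial rate.

**Definition 4 (Subset sum).** The assumption $\mathrm{SS}(\ell,\beta)$ is the following. Let $a_1,\dots,a_\ell$ be uniform modulo $2^\beta$, and let $\zeta$ be uniform in $\{0,1\}^\ell$. Given the $a_i$ and $\sum_ia_i\zeta_i\bmod2^\beta$, every circuit family of size $\mathrm{poly}(\ell)$ finds a subset with this sum only with negligible probability.

Lattice reduction breaks this assumption when $\beta$ is of order $\ell^2$ [13]. We know of no polynomial-time algorithm for $\ell\le\beta\le\ell^{2-\varepsilon}$ with fixed $\varepsilon>0$.

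## 3 Barriers for Attacks on InstaHide

The proofs for this section are in Appendix A.

**Theorem 3 (Formal statement of Theorem 1: unbounded adversaries).** *Suppose the mixing images are uniform and $b\le k\log q-7\log k$. Then every adversary in Definition 3 has advantage at most $C\sqrt{wN}/k$.*

**Discussion.** Constant advantage on a pixel requires $\Omega(k^2)$ epochs. For $w=1$ and $b\ge2\log k+C$, this order is attained (Appendix A.2).

The weight of a private image is about $1/k$, while the mixing images contribute noise of size about $1/\sqrt k$. The sign mask cancels the first-order effect of the signal, which raises the cost from $k$ epochs to $k^2$. The main work is to show that a sum taking at most $q^{k-2}$ values acts like Gaussian noise at almost the finest scale that counting allows.

Carlini et al. expect their attack to improve as $k$ grows. Theorem 3 shows that with uniform weights this cannot hold for all image distributions. The theorem does not cover variants that force the private weights to be large, and it makes no claim about accuracy.

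For the next result, define the *$h$-dithered release* by adding an independent $hU/T$ to each mixed pixel before masking and rounding. Here $U$ is uniform on $[-\frac12,\frac12]$.

**Theorem 4 (Formal statement of Theorem 1: efficient adversaries).** *Let $b,d,m\le\mathrm{poly}(k)$ and $h=k^{-\log k}$, and assume $\mathrm{SS}(k-2,b+k)$.*

1. *If the mixing images are noisy, then for every private dataset the release and the $h$-dithered release are indistinguishable by polynomial-size circuits, even given the permutations and weights.*
2. *If the mixing images are uniform, then every polynomial-size adversary in Definition 3 has advantage at most $C\sqrt{wN}/k+\mathrm{negl}(k)$.*

**Discussion.** Part 1 says that an efficient attack performs equally well if all but the first $O(\log^2k)$ bits are drowned in noise. It needs only two random bits in each pixel of the mixing images. The next section shows that, for noisy images at slightly more than quadratic precision, the low-order bits allow exact recovery.

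## 4 Exact Attacks on InstaHide

### 4.1 Attack Overview

**Definition 5 (General position).** The images of a release are in *general position* if two conditions hold.

- For any two encodings, the products $x\circ x'$ are linearly independent. Here $\{x,x'\}$ ranges over unordered pairs, with repetition allowed, from the at most $2k$ images that these encodings use.
- For every image $x$, the entries of the integer vector $2x$ have greatest common divisor $1$.

**Theorem 5 (Formal statement of Theorem 2(1)).** *Let $0<\delta<1/2$ and $b\ge Ck^2\log k+\log(m/\delta)$. There is a deterministic algorithm that reads only the encoded images, runs in time $\mathrm{poly}(m,d,b)$, and has the following guarantee with probability at least $1-\delta$ over the weights. For all images in general position, it outputs*

1. *the number of images shared by each pair of encodings, and*
2. *$\mathrm{abs}(x)$ for every image $x$ that is the only image shared by some pair.*

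*Noisy images are in general position with probability at least $1-\delta$ when $d\ge C(k^2+\log(m/\delta))$.*

The pairs in an epoch form the cycles of the uniform permutation $\pi_2\pi_1^{-1}$. Item 2 applies to every image on a cycle of length at least three. The expected number of images on shorter cycles is at most two.

The attack has three stages. It finds the span of the masked images in each encoding, cancels the mask, and intersects the resulting spaces.

### 4.2 Recovering the Span

**Inputs:** One encoding $\tilde x$.

**Outputs:** A basis of $V=\mathrm{span}\{\sigma\circ x_1,\dots,\sigma\circ x_k\}$.

**Method:** Let $Z\in\mathbb Z^{d\times k}$ be the unknown matrix with columns $2\sigma\circ x_i$, and let $z_j$ be its rows. The known integers $a_j=2\tilde x_j/\Delta$ satisfy
$$|a_j-\langle\lambda,z_j\rangle/\Delta|\le1.\tag{1}$$
Put $R=2^{k+1}(k+1)(kq)^k$ and start with $J=\emptyset$. For $j=1,\dots,d$, run the LLL algorithm [17] on the lattice
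$$\Big\{\Big(c,\sum_ic_ia_i\Big):c\in\mathbb Z^{J\cup\{j\}}\Big\}.$$
If it returns a vector of norm at most $R$, record the relation $\sum_ic_iz_i=0$. Otherwise add $j$ to $J$.

**Justification:** Appendix A.4 shows that, except with probability $\delta/m$, all recorded relations are true and the rows indexed by $J$ are independent. The relations then give a known rational matrix $Y$ with $Z=YZ_J$. Since $Z_J$ has full row rank, the columns of $Y$ span $V$.

### 4.3 Removing the Mask

**Inputs:** A basis of $V$.

**Outputs:** A basis of $V^{(2)}=\mathrm{span}\{x_i\circ x_{i'}:i\le i'\}$.

**Method:** Take the span of all coordinatewise products of two basis vectors.

**Justification:** By bilinearity, this span is the same for every spanning set of $V$. Moreover, $(\sigma\circ x_i)\circ(\sigma\circ x_{i'})=x_i\circ x_{i'}$.

### 4.4 Clustering and Recovery

**Inputs:** The spaces $V^{(2)}$ of two encodings.

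**Outputs:** The number $s$ of shared images, and $\mathrm{abs}(x)$ if $x$ is the only one.

**Method:** Intersect the two spaces and read $s$ from the dimension, which is $\binom{s+1}{2}$. If $s=1$, take the positive integer vector with greatest common divisor $1$ in the intersection. Output half its coordinatewise square root.

**Justification:** The two spaces are spanned by subsets of one linearly independent family. Their intersection is therefore spanned by the products of shared images. When $s=1$, the selected vector is $(2x)\circ(2x)$.

### 4.5 Attacking a Single Encoding at the Threshold

Without a time limit, far fewer bits suffice.

**Theorem 6 (Formal statement of Theorem 2(2)).** *Let $x_1,\dots,x_k$ be uniform and $0<\delta<1/2$. Suppose that*
$$b\ge k\log q+\log(k^2d/\delta)+C\qquad\text{and}\qquad d\ge Ck\big(k+\log(1/\delta)\big).$$
*There is an algorithm that, given only $\tilde x$, outputs $\sigma\circ x_1,\dots,\sigma\circ x_k$ in some order with probability at least $1-\delta$.*

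The algorithm searches for any weights and images that explain $\tilde x$. The difficulty is to exclude explanations with the wrong weights. At this precision there are exponentially many accidental approximate relations among the weights, even with coefficients smaller than $q$.

We show that the set $\{\langle\lambda,z\rangle:z\in A^k\}$ still identifies $\lambda$. Up to the rounding error, the weights are the positive shifts under which this set overlaps itself the most. The proof is in Appendix A.5.

## 5 Conclusion

The attacks of [1] can be made exact, limited to one epoch, and freed from the public pool, all at once, if the precision is high enough. For uniform images we located the required precision to within $O(\log k)$ bits for unbounded adversaries. Under the subset sum assumption, we located it to within a factor $k^{o(1)}$ for efficient ones.

The InstaHide challenge has $k\log q=48$, which exceeds the precision of its 32-bit floats, so our attacks do not apply to it. Our barriers are asymptotic and give no assurance at $k=6$. The sharp threshold for images with strongly correlated pixels remains open.

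## References

[1] N. Carlini, S. Deng, S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody, S. Song, A. Thakurta, F. Tramèr. Is private learning possible with instance encoding? arXiv:2011.05315.

[2] Y. Huang, Z. Song, K. Li, S. Arora. InstaHide: Instance-hiding schemes for private distributed learning. ICML 2020.

[3] X. Luo et al. A fusion-denoising attack on InstaHide with data augmentation. arXiv:2105.07754.

[4] S. Chen, X. Li, Z. Song, D. Zhuo. On InstaHide, phase retrieval, and sparse matrix factorization. arXiv:2011.11181.

[5] B. Huang, Z. Song, R. Tao, J. Yin, R. Zhang, D. Zhuo. InstaHide's sample complexity when mixing two private images. arXiv:2011.11877.

[6] S. Chen, Z. Song, R. Tao, R. Zhang. Symmetric sparse Boolean matrix factorization and applications. arXiv:2102.01570.

[7] K. Maeng et al. Bounding the invertibility of privacy-preserving instance encoding using Fisher information. arXiv:2305.04146.

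[8] S. Hwang, Y. Li, K. Maeng. Spectrum-aware bounds on invertibility for privacy-enhancing instance encoding. arXiv:2608.23382.

[9] P. Nguyen, J. Stern. The hardness of the hidden subset sum problem and its cryptographic implications. CRYPTO 1999.

[10] J.-S. Coron, A. Gini. A polynomial-time algorithm for solving the hidden subset sum problem. CRYPTO 2020.

[11] J.-S. Coron, A. Gini. Provably solving the hidden subset sum problem via statistical learning. Mathematical Cryptology 1(2), 70–84.

[12] Q. Li et al. Perfect gradient inversion in federated learning: A new paradigm from the hidden subset sum problem. arXiv:2409.14260.

[13] J. Lagarias, A. Odlyzko. Solving low-density subset sum problems. J. ACM, 1985.

[14] R. Kueng, J. Tropp. Binary component decomposition, Part I. SIAM J. Math. Data Sci., 2021.

[15] R. Impagliazzo, M. Naor. Efficient cryptographic schemes provably as secure as subset sum. J. Cryptology, 1996.

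[16] I. Mironov. On significance of the least significant bits for differential privacy. CCS 2012.

[17] A. Lenstra, H. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. Math. Ann., 1982.

[18] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC 1989.

## Appendix A: Proofs

### A.1 Preliminary Lemmas

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The Hellinger distance $H$ is a metric and does not increase under processing. Its square is subadditive over products, and
$$\mathrm{TV}\le H,\qquad H^2\le2\,\mathrm{TV},\qquad H^2\le\chi^2.$$

**Lemma 1.** *If $r\ge1$ and $v_1,\dots,v_r\in\mathbb Z^k$ are linearly independent, then $\Pr[\,|\langle\lambda,v_i\rangle|\le t\text{ for all }i\,]\le(8kt)^r$.*

*Proof.* The event $T\le2k$ is independent of $\lambda$ and has probability at least $1/2$. So the probability in question is at most twice the probability that $|\langle(g_1,\dots,g_k),v_i\rangle|\le2kt$ for all $i$.

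Choose $r$ coordinates on which the $v_i$ have a nonzero minor, and condition on the others. The chosen coordinates have joint density at most $1$. The minor is an integer, so they are confined to a region of volume at most $(4kt)^r$. ∎

From here through Appendix A.3, $g=(g_3,\dots,g_k)$.

**Lemma 2.** *Let $z$ have $\ell$ independent coordinates, each uniform on $s\ge2$ points with unit spacing. Let $F_h$ be the characteristic function of $\langle g,z\rangle+hU$ given $g$. Then $\mathbb E|F_h(\xi)|^2\le\psi(\xi)^\ell$, where*
$$\psi(\xi)=\sum_{|u|<s}\frac{s-|u|}{s^2}\cdot\frac1{1+u^2\xi^2}.$$
*Moreover, $\mathbb E\int_{|\xi|\ge2\sqrt\ell}|F_h(\xi)|^2d\xi\le18\,s^{-\ell}/h$.*

*Proof.* Let $\varphi$ be the characteristic function of one coordinate. The difference of two independent copies of that coordinate equals $u$ with probability $(s-|u|)/s^2$. Also $\mathbb E\cos(g_iu\xi)=1/(1+u^2\xi^2)$. Hence $\mathbb E|\varphi(g_i\xi)|^2=\psi(\xi)$, and
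$$\mathbb E|F_h(\xi)|^2=\psi(\xi)^\ell\,|\mathbb Ee^{i\xi hU}|^2.$$
For $|\xi|\ge2\sqrt\ell$ we have $\psi(\xi)\le\frac1s(1+\frac{\pi^2}{3\xi^2})\le\frac1s(1+\frac1\ell)$, so $\psi(\xi)^\ell\le es^{-\ell}$. By Plancherel, $\int|\mathbb Ee^{i\xi hU}|^2d\xi=2\pi/h$. ∎

Let $\mathcal G$ be the event that $T\ge k/2$, $\sum_{i\ge3}g_i^2\ge k$ and $\sum_{i\ge3}g_i^8\le2\cdot8!\,k$. Markov's inequality for fourth central moments shows that $\mathcal G$ fails with probability $O(k^{-2})$.

**Lemma 3.** *Let $W=\langle g,z\rangle$ with $z$ uniform on $A^\ell$. Given $g$, let $G$ be a centered Gaussian with the same variance $v$ as $W$. If $k^6q^{-k}\le h\le k^{-2}$, then the conditional laws satisfy $\mathbb E\,H^2(W+hU,G)=O(k^{-2})$.*

*Proof.* We may take $k$ large and, since $H^2\le2$, restrict to $\mathcal G$. There $v=\Theta(k)$, $\max_{i\ge3}g_i=O(k^{1/8})$, and $\sum_{i\ge3}g_i^j=O(k)$ for $j\le8$. Let $f$ be the density of $(W+hU)/\sqrt v$. Its Fourier transform is $\hat f(\omega)=F_h(\xi)$, where $\omega=\sqrt v\,\xi$.

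*Low frequencies.* For $|\xi|\le k^{-1/3}$, all the $g_i\xi$ are $o(1)$. Expanding the even function $\ln\varphi$ gives
$$\sum_{i\ge3}\ln\varphi(g_i\xi)=-\omega^2/2+\alpha_4\omega^4+\alpha_6\omega^6+O(\omega^8/k^3),$$
with $\alpha_4=O(1/k)$ and $\alpha_6=O(1/k^2)$. In this range $\omega^4/k=o(1)$, and the dither contributes a factor $1+O(\omega^2/k^5)$. Therefore
$$\hat f(\omega)=\hat f_*(\omega)+O\big(k^{-3}(1+\omega^{12})e^{-\omega^2/2}\big),$$
where
$$\hat f_*(\omega)=e^{-\omega^2/2}\big(1+\alpha_4\omega^4+\alpha_6\omega^6+\alpha_4^2\omega^8/2\big).$$
This is the transform of the Edgeworth approximation $f_*=f_0(1+Q)$. Here $f_0$ is the standard normal density, and $Q$ is a polynomial of degree at most $8$ with coefficients $O(1/k)$. The low frequencies contribute $O(k^{-6})$ to $\int|\hat f-\hat f_*|^2d\omega$.

*Other frequencies.* On $|\xi|>k^{-1/3}$, the integral of $|\hat f_*|^2$ is $e^{-\Omega(k^{1/3})}$. The function $\psi$ decreases in $|\xi|$, and $\psi(k^{-1/3})\le1-\Omega(k^{-2/3})$. So Lemma 2 gives
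$$\mathbb E\int_{|\xi|>k^{-1/3}}|F_h|^2d\xi\le4\sqrt\ell\,e^{-\Omega(k^{1/3})}+18q^{-\ell}/h=O(k^{-6}).$$
Changing variables to $\omega$ costs a factor $O(\sqrt k)$. By Plancherel, $\mathbb E[1_{\mathcal G}\|f-f_*\|_2^2]=O(k^{-5})$.

*From $L^2$ to Hellinger distance.* Outside $[-k,k]$, the mass of $f$ is $O(k^{-2})$ by Chebyshev's inequality, and $f_*$ has Gaussian tails. Hence
$$\|f-f_*\|_1\le\sqrt{2k}\,\|f-f_*\|_2+O(k^{-2}),$$
and so $\mathbb E[1_{\mathcal G}\|f-f_*\|_1]=O(k^{-2})$. Comparing both square roots with $\sqrt{\max(f_*,0)}$ gives the pointwise bound
$$(\sqrt f-\sqrt{f_0})^2\le2|f-f_*|+2(f_*-f_0)^2/f_0.$$
The last term integrates to $2\int f_0Q^2=O(k^{-2})$. ∎

### A.2 Proof of Theorem 3

We may assume that $k$ is large. Condition on the permutations and on $g_1,\dots,g_k$ for every encoding. The labels are then fixed, and the $md$ released pixels are independent.

Consider one released pixel, at position $j$, and put $a=g_1x_{1j}+g_2x_{2j}$. Since $W$ and $U$ are symmetric, this pixel has the law of $\mathrm{rd}((\sigma_ja+W)/T)$. Its dithered version has the law of $\mathrm{rd}(X/T)$, where $X=\sigma_ja+W+hU$.

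**The dithered pixel.** A direct Gaussian integral gives $\chi^2(\sigma_ja+G\,\|\,G)=\cosh(a^2/v)-1$. Together with $H^2\le2$, this implies $H^2(\sigma_ja+G,G)\le2a^4/v^2$. We have $\mathbb Ea^4=O(1)$, and $v=\Theta(k)$ on $\mathcal G$. Lemma 3 and the triangle inequality now yield
$$\mathbb E\,H^2(X,G)=O(k^{-2})\qquad\text{for }k^6q^{-k}\le h\le k^{-2}.\tag{2}$$

**Removing the dither.** Take $h=k^6q^{-k}$, so that $\Delta\ge kh$ by hypothesis. The true and dithered pixels can differ only if $X$ lies in the set $E$ of points within $h/2$ of $T\Delta(\mathbb Z+\frac12)$. The Gaussian density is unimodal, so on $\mathcal G$
$$\Pr[G\in E]\le\frac h{T\Delta}+O\Big(\frac h{\sqrt v}\Big)=O(k^{-2}).$$
Also $\Pr[X\in E]\le2\Pr[G\in E]+2H^2(X,G)$. Thus the expected total variation distance between the true and dithered pixels is $O(k^{-2})$, and so is their expected squared Hellinger distance.

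**Summing over pixels.** Each released pixel is therefore within expected squared Hellinger distance $O(k^{-2})$ of $\mathrm{rd}(G/T)$, whose law does not depend on the private images. The $w$ changed values affect at most $2Nw$ released pixels. By the triangle inequality and subadditivity, the two releases have expected squared Hellinger distance $O(wN/k^2)$. The theorem follows from $\mathrm{TV}\le H$ and Jensen's inequality. ∎

**Tightness for $w=1$.** Let all private images have the largest value at position $j$, and lower it by one in a single image. In each encoding of that image, the mean square of the unrounded pixel drops by at least $\mathbb E\lambda_1\lambda_2=1/(k(k+1))$. The square has variance $O(k^{-2})$. Rounding changes it by $O(\Delta)$, which is at most a quarter of this gap if $b\ge2\log k+C$. By Chebyshev's inequality, averaging the squares over $O(k^2)$ epochs gives constant advantage.

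### A.3 Proof of Theorem 4

Part 2 follows from part 1, because (2) and the summation over pixels bound the advantage against the dithered release.

For part 1 we use the Goldreich–Levin theorem [18] in the following form. Suppose that a randomized $\pm1$-valued procedure has correlation at least $\epsilon$ with $(-1)^{\langle r,\zeta\rangle}$, for uniform $r\in\{0,1\}^\ell$. Then $\mathrm{poly}(\ell/\epsilon)$ time and calls to the procedure produce a list that contains $\zeta$ with probability at least $1/2$. Real numbers below are handled to polynomially many bits, which causes negligible error.

**Reduction to one pixel.** Suppose that part 1 fails. Fix the private images and, by averaging, the base images. Switch the $md$ pixels from true to dithered one at a time. This gives a polynomial-size randomized test $D$ and an $\epsilon\ge1/\mathrm{poly}(k)$ such that, for infinitely many $k$,
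$$\mathbb E_\zeta[p_\zeta(0)-p_\zeta(1)]\ge\epsilon,\qquad p_\zeta(j)=\Pr\big[D(g,\langle g,\zeta+2\zeta'\rangle+jhU)=1\mid\zeta\big].\tag{3}$$
Here $\zeta,\zeta'\in\{0,1\}^\ell$ are the noise bits at the critical pixel, and we negate $D$ if necessary. On input $(g,y)$, the test samples $g_1,g_2$ and the rest of the hybrid itself. It forms the critical pixel by adding the private and base contributions to $y$, dividing by $T$, masking and rounding.

**All nonzero dithers look alike.** We claim that, uniformly in $\zeta$,
$$|p_\zeta(j)-p_\zeta(1)|\le\mathrm{negl}(k)\qquad\text{for }1\le|j|\le2\ell.\tag{4}$$
Given $g$, it suffices to compare $\langle g,\zeta'\rangle+hU/2$ with $\langle g,\zeta'\rangle+|j|hU/2$. Their characteristic functions differ by at most $\ell h|\xi|$, which is negligible on $|\xi|\le2\sqrt\ell$. By Lemma 2 with $s=2$, the remaining frequencies contribute $O(2^{-\ell}/h)$ to the expected squared $L^2$ distance. Both densities are supported on one interval of length at most $1+\sum_{i\ge3}g_i$. Plancherel and Cauchy–Schwarz give (4).

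**Predicting a parity.** Suppose we are given $g$, $y_0=\langle g,\zeta\rangle$ and $r\in\{0,1\}^\ell$. Sample $\zeta'$, $U$ and a uniform $t\in\{0,\dots,2\ell-1\}$. Set
$$g'=g+hUr,\qquad y=y_0+hUt+2\langle g',\zeta'\rangle.$$
Output $(-1)^t$ if $g'\ge0$ and $D(g',y)=1$. Otherwise output a random sign.

Writing $j=t-\langle r,\zeta\rangle$, we have
$$y=\langle g',\zeta+2\zeta'\rangle+jhU.$$
For fixed $r$ and $U$, the law of $g'$ is within total variation distance $\ell h$ of the law of $g$. At negligible cost, we may therefore treat $g'$ as an independent exponential vector. Given $r$ and $\zeta$, the correlation of the output with $(-1)^{\langle r,\zeta\rangle}$ is then $\frac1{2\ell}\sum_j(-1)^jp_\zeta(j)$. The sum runs over $2\ell$ consecutive integers that include $0$. By (4), the correlation is $(p_\zeta(0)-p_\zeta(1))/(2\ell)$ up to a negligible error. By (3), its average is at least $\epsilon/(2\ell)-\mathrm{negl}(k)$.

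**Tolerating an error in $y_0$.** Let $\beta=b+k$. We show that an arbitrary error of at most $k2^{-\beta}$ in $y_0$ matters only with negligible probability. Except with negligible probability, $T\ge1$ and the vector $z\in A^k$ of pixel values is not constant.

Suppose that $z_i\ne z_{i'}$. Given the other weights, $\langle\lambda,z\rangle$ is uniform on an interval of length at least $\lambda_i+\lambda_{i'}$. Since $\mathbb E[1/(\lambda_i+\lambda_{i'})]=k-1$, its density is at most $k$. This remains true after adding the independent term $jhU/T$. There are $O(2^b)$ relevant rounding boundaries, so the error changes the rounded pixel with probability $O(k^22^{b-\beta})$, which is negligible.

**Embedding subset sum.** We are given $a_1,\dots,a_\ell$ and $a_*=\sum_ia_i\zeta_i\bmod2^\beta$. Put $\kappa=\epsilon/(10\ell^2)$. Let the coordinates of $g$ be
$$\kappa\big(n_i+(a_i+u_i)2^{-\beta}\big),\qquad i\in[\ell],$$
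where $u_i$ is uniform on $[0,1)$ and $n_i=\lfloor E_i/\kappa\rfloor$ for a fresh standard exponential $E_i$. Each coordinate has density within a factor $e^{\pm\kappa}$ of the exponential density. So $g$ is independent of $\zeta$ and within total variation distance $\kappa\ell$ of its intended law. Moreover,
$$\big|\langle g,\zeta\rangle-\kappa(K+a_*2^{-\beta})\big|\le k2^{-\beta}$$
for some integer $0\le K\le\sum_i(n_i+1)$. This range has polynomial size except with negligible probability, so we try every $K$.

For the correct $K$, the average correlation is at least $\epsilon/(2\ell)-2\kappa\ell-\mathrm{negl}(k)\ge\epsilon/(4\ell)$. Hence, with probability at least $\epsilon/(8\ell)$ over $(g,\zeta)$, the correlation is at least $\epsilon/(8\ell)$. Goldreich–Levin then lists $\zeta$ with probability at least $1/2$, and we check each candidate against $a_*$. This contradicts $\mathrm{SS}(\ell,\beta)$. ∎

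### A.4 Proof of Theorem 5

**The span is correct.** Call $\lambda$ *separated* if no nonzero $v\in\mathbb Z^k$ satisfies both
$$\|v\|_\infty\le(k+1)qR\qquad\text{and}\qquad|\langle\lambda,v\rangle|\le(k+2)R\Delta.$$
Since $\log R=O(k\log k)$, Lemma 1 and a union bound show that this fails with probability at most $2^{O(k^2\log k)}\Delta\le\delta/m$. Assume that all $m$ weight vectors are separated. This event does not depend on the images.

Suppose inductively that the rows indexed by $J$ are independent. The next lattice has rank at most $k+1$. So LLL runs in polynomial time and returns a nonzero vector within a factor $2^{k/2}$ of the shortest [17].

If $z_j$ lies in the span of these rows, Cramer's rule gives a nonzero integer relation $c$ with $\|c\|_\infty\le(kq)^k$. By (1), $|\sum_ic_ia_i|\le\|c\|_1$. The lattice thus has a nonzero vector of norm at most $2(k+1)(kq)^k$, and LLL returns one of norm at most $R$. It follows that $j$ joins $J$ only if independence is preserved.

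Conversely, suppose that LLL returns a vector of norm at most $R$, and put $v=\sum_ic_iz_i$. Then $\|v\|_\infty\le(k+1)qR$, and (1) gives $|\langle\lambda,v\rangle|\le(k+2)R\Delta$. So $v=0$ and the recorded relation is true. Its coefficient $c_j$ is nonzero because the rows indexed by $J$ are independent.

The other two stages were justified in Sections 4.3 and 4.4. They use rational linear algebra on numbers of polynomial length.

**Noisy images are in general position.** Fix the bases and two encodings. The products form a matrix with $d$ independent rows and $K\le k(2k+1)$ columns. While the rows seen so far have rank less than $K$, some nonzero quadratic form vanishes on all the pixel vectors seen so far. By the Schwartz–Zippel lemma, it vanishes on the next one with probability at most $2/4$. So the rank increases with probability at least $1/2$.

For $d\ge4K$, Hoeffding's inequality bounds the probability of deficient rank by $e^{-d/8}$.

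Each entry of $2x$ is uniform on four consecutive odd integers, at most two of which are divisible by a given odd prime. Any common prime divisor is odd and less than $q$. The total failure probability is therefore at most $m^2e^{-d/8}+mkq2^{-d}\le\delta$. ∎

### A.5 Proof of Theorem 6

Let $B=A^k$, $M=q^k$ and $\eta=1/(8q)$. For $u\in\mathbb Z^k$, let $p(u)$ be the fraction of $z\in B$ with $z+u\in B$. Then
$$p(u)=\prod_i\max(0,1-|u_i|/q)\le(1-1/q)^{\|u\|_1}.\tag{5}$$
For a tolerance $\tau>0$ and a real shift $s$, define
$$P(s)=\{z\in B:|\langle\lambda,z'-z\rangle-s|\le3\tau\text{ for some }z'\in B\}.$$
The next lemma says that a large overlap is explained almost entirely by one integer vector.

**Lemma 4.** *Except with probability $O(k\tau M)$ over $\lambda$, the following holds for all real $s$ simultaneously. If $|P(s)|\ge\eta M$, then some $u\in\mathbb Z^k$ satisfies $|\langle\lambda,u\rangle-s|\le3\tau$ and $p(u)\ge|P(s)|/M-\eta$.*

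*Proof.* Put $\gamma=1/(4q)$ and $\rho=\frac\eta2e^{-\gamma k}$. Call $u$ *popular* if $p(u)\ge\rho$. We first exclude two bad events.

By (5), a popular vector has $\|u\|_1\le L=q\ln(1/\rho)=k/4+O(1)$. The number of integer vectors of $\ell_1$ norm at most $2L$ is at most
$$e^{2L}\Big(\sum_{j\in\mathbb Z}e^{-|j|}\Big)^k=O\big((2.17\sqrt e)^k\big)=O(M),$$
because $2.17\sqrt e<4\le q$. By Lemma 1, except with probability $O(k\tau M)$,

(a) distinct popular vectors $u,u'$ satisfy $|\langle\lambda,u-u'\rangle|>6\tau$.

Next let $r=\lceil\gamma k/\ln(2q)\rceil$, so that $(2q)^{r-1}\rho\le\eta/2$. Let $X$ count the sequences $(z_i,z_i')_{i=0}^r$ of pairs in $B^2$ whose differences $u_i=z_i'-z_i$ are affinely independent and satisfy $|\langle\lambda,u_i-u_0\rangle|\le6\tau$ for all $i$. Lemma 1 gives $\mathbb EX\le M^{2r+2}(48k\tau)^r$. By Markov's inequality,
$$\Pr\big[X\ge(\eta M/2)^{r+1}\big]\le\Big((2M/\eta)^{1/r}\cdot96k\tau M/\eta\Big)^r.$$
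Since $r=\Omega(k)$, we have $(2M/\eta)^{1/r}=O(1)$. So, except with probability $O(k\tau M)$,

(b) $X<(\eta M/2)^{r+1}$.

Assume (a) and (b), and fix $s$. For each $z\in P(s)$, choose a witness $z'$ and put $u(z)=z'-z$. Let $P'$ be the set of $z\in P(s)$ for which $u(z)$ is not popular. Each such value is taken by fewer than $\rho M$ points.

An affine subspace of dimension at most $r-1$ projects injectively onto some $r-1$ coordinates. It therefore contains at most $(2q)^{r-1}$ points of $B-B$, and contains $u(z)$ for at most $\eta M/2$ points $z\in P'$.

If $|P'|\ge\eta M$, we can choose $z_0,\dots,z_r\in P'$ in turn, keeping the $u(z_i)$ affinely independent, with at least $\eta M/2$ choices at each step. All the resulting sequences are counted by $X$, which contradicts (b). Hence $|P'|<\eta M$.

By (a), all points of $P(s)\setminus P'$ have the same value $u(z)=u$. Thus $p(u)M\ge|P(s)|-\eta M$. ∎

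**The algorithm.** Let $b_0=\lceil k\log q+\log(k^2d/\delta)+C_0\rceil\le b$ for a large constant $C_0$, and put $\tau=2^{-b_0}$. The vectors $z_j=\sigma_j(x_{1j},\dots,x_{kj})$ are uniform on $B$, and are independent of each other and of $\lambda$. They satisfy $|\tilde x_j-\langle\lambda,z_j\rangle|\le\tau/2$.

Let $\Gamma=[0,1]^k\cap\frac{\tau}{kq}\mathbb Z^k$. Say that $\mu\in\Gamma$ *fits* if for every $j$ there is a $y_j\in B$ with $|\tilde x_j-\langle\mu,y_j\rangle|\le\tau$. Rounding $\lambda$ down to $\Gamma$ gives a vector that fits. The algorithm finds any $\mu$ that fits and outputs the matrix with rows $y_j$.

**Good events.** Put $t=3kq\tau$. Call $z\in B$ *isolated* if $|\langle\lambda,z-z'\rangle|>t$ for every other $z'\in B$. By Lemma 1, a given point fails to be isolated with probability at most $8ktM$. So, except with probability $O(dk^2\tau M)\le\delta/2$, all of the following hold:

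- the conclusion of Lemma 4 is true;
- $z_1,\dots,z_d$ are isolated;
- at most $\eta M$ points of $B$ are not isolated.

Say that $\mu$ *matches* $z$ if $|\langle\lambda,z\rangle-\langle\mu,y\rangle|\le3\tau/2$ for some $y\in B$. A vector that fits matches every $z_j$. Given $\lambda$, the probability that some fitting $\mu$ matches fewer than $(1-\eta)M$ points is at most
$$|\Gamma|(1-\eta)^d\le2^{O(kb_0)}e^{-\eta d}\le\delta/2,$$
by the hypothesis on $d$. Assume that this does not happen either.

**The weights are identified.** Let $\mu$ fit. For each isolated and matched $z$, choose a matching $y=f(z)$. The map $f$ is injective, because two points with the same match have values within $3\tau\le t$ of each other. Its image $B_0$ has at least $(1-2\eta)M$ points.

Let $\mathbf e_i$ be the $i$th unit vector. At least $(1-1/q-4\eta)M$ points $y$ have both $y$ and $y+\mathbf e_i$ in $B_0$. Their preimages $z,z'$ satisfy
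$$|\langle\lambda,z'-z\rangle-\mu_i|\le3\tau.$$
So $|P(\mu_i)|\ge(1-1/q-4\eta)M$. Isolation and $\mu_i\ge0$ also give $\mu_i>t-3\tau>3\tau$.

Lemma 4 now yields a vector $u$ with $|\langle\lambda,u\rangle-\mu_i|\le3\tau$ and
$$p(u)\ge1-1/q-5\eta>(1-1/q)^2.$$
By (5), $\|u\|_1\le1$. Since $\langle\lambda,u\rangle>0$, we have $u=\mathbf e_{\pi(i)}$ for some index $\pi(i)$. Therefore $|\mu_i-\lambda_{\pi(i)}|\le3\tau$.

Suppose that $\pi(i)=\pi(i')$ with $i\ne i'$. Then $|\mu_i-\mu_{i'}|\le6\tau$. Since $(1-1/q)^2>4\eta$, some $y$ has both $y$ and $y+\mathbf e_i-\mathbf e_{i'}$ in $B_0$. Their preimages are distinct isolated points whose values differ by at most $9\tau\le t$, a contradiction. So $\pi$ is a permutation.

**The images are identified.** Let $y_j^\pi\in B$ have the $i$th coordinate of $y_j$ in position $\pi(i)$. Then
$$|\langle\lambda,z_j-y_j^\pi\rangle|\le\tfrac32\tau+\tfrac32kq\tau\le t.$$
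Since $z_j$ is isolated, $y_j^\pi=z_j$ for every $j$. The columns of the output are therefore $\sigma\circ x_{\pi(1)},\dots,\sigma\circ x_{\pi(k)}$. ∎
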